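# A Short Proof of Linear Convergence for Distributed Block-diagonal Approximation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Chang (2017) proved that their distributed method for the dual of regularized empirical risk minimization (ERM) converges Q-linearly under a Kurdyka-Łojasiewicz inequality, even when its quadratic models use indefinite matrices. We give a shorter proof under the same hypotheses and with the same iteration complexity. A tangent-plane inequality bounds the error at the current iterate, before any step size is chosen, by a multiple of the decrease predicted in the Armijo rule. The theorem then follows from one chain of inequalities, which also covers steps longer than one. The accompanying primal guarantees, originally derived from the analyses of two other algorithms, follow from a single identity.

## 1. Introduction

When training data are spread over several machines, each iteration of a solver costs a round of communication. Iteration bounds are therefore central to distributed learning. This paper concerns such a bound for the regularized ERM problem

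$$
\min_{w\in\mathbb R^n}\ f^P(w):=g(w)+\xi(X^Tw). \tag{1}
$$

Here $X\in\mathbb R^{n\times N}$ holds the data, and the regularizer $g$ and the total loss $\xi$ are proper, closed and convex. With $g^*$ and $\xi^*$ denoting convex conjugates, the dual problem is

$$
\min_{\alpha\in\mathbb R^N}\ f(\alpha):=G(\alpha)+h(\alpha),\qquad G(\alpha):=g^*(X\alpha),\quad h(\alpha):=\xi^*(-\alpha). \tag{2}
$$

We write $f_{\min}$ for its minimum. A point is *$\epsilon$-accurate* for a problem if its objective value is within $\epsilon$ of the minimum. Norms are Euclidean for vectors and spectral for matrices.

Lee and Chang (2017), cited below as LC, solve (2) by minimizing a block-diagonal quadratic model and searching along the resulting direction. Their main result, Theorem 4.6, is global Q-linear convergence of $f$. Their Theorem 4.7 and Corollary 4.8 transfer it to (1).

The obstacle in the proof is that the sub-problem supplies a subgradient at the end of the *full* step, while the line search generally stops elsewhere. LC carry the resulting estimate to the next iterate by interpolation. We carry it back to the current iterate, using only the fact that $G$ lies above its tangent plane. This removes the interpolation, the implicit recursion that it produces, and the need for step sizes to be at most one.

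Section 2 recalls the algorithm, and Section 3 gives the proofs, which use no result of LC. Section 4 separates what is new from what is borrowed. Section 5 comments on constants and scope, and Section 6 concludes.

## 2. Algorithm

The following is in force everywhere.

**Assumption 2.1** *The regularizer $g$ is $\sigma$-strongly convex, with $\sigma>0$.*

We use four textbook facts (Beck, 2017, Chapters 3–5).

- **(F1)** A proper, closed, $m$-strongly convex $\varphi$ has a unique minimizer $\hat x$, and $\varphi(x)\ge\varphi(\hat x)+\frac m2\|x-\hat x\|^2$.
- **(F2)** If $\varphi$ is convex with $m$-Lipschitz gradient, then $0\le\varphi(x+u)-\varphi(x)-\nabla\varphi(x)^Tu\le\frac m2\|u\|^2$.
- **(F3)** If $\hat x$ minimizes $\varphi+h$, with $h$ proper convex and $\varphi$ differentiable (not necessarily convex), then $-\nabla\varphi(\hat x)\in\partial h(\hat x)$.
- **(F4)** A proper closed convex function is $m$-strongly convex if and only if its conjugate is finite everywhere with $(1/m)$-Lipschitz gradient.

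By (F4), $\nabla G$ is Lipschitz with constant

$$
M:=\|X^TX\|/\sigma=\|X\|^2/\sigma .
$$

The primal point attached to $\alpha$ is $w(\alpha):=\nabla g^*(X\alpha)$, the maximizer of $u\mapsto u^TX\alpha-g(u)$.

The method starts at $\alpha^0\in\operatorname{dom}h$. At iteration $t$ it selects a symmetric matrix $B_t$, computes

$$
d^t:=\arg\min_d\ Q_t(d),\qquad Q_t(d):=\nabla G(\alpha^t)^Td+\tfrac12d^TB_td+h(\alpha^t+d), \tag{3}
$$

and sets $\alpha^{t+1}:=\alpha^t+\eta_td^t$. For a separable loss, a block-diagonal $B_t$ splits (3) across machines, but the analysis does not need this structure. Define the *predicted decrease*

$$
D_t:=h(\alpha^t)-h(\alpha^t+d^t)-\nabla G(\alpha^t)^Td^t,
$$

which is $-\Delta_t$ in LC.

Fix $\gamma\ge1$ and $\beta,\tau\in(0,1)$. *Backtracking* takes as $\eta_t$ the first $\eta$ among $\gamma,\gamma\beta,\gamma\beta^2,\dots$ that passes the Armijo test

$$
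f(\alpha^t)-f(\alpha^t+\eta d^t)\ge\tau\eta D_t. \tag{4}
$$

*Exact line search* takes a minimizer of $f(\alpha^t+\eta d^t)$ over $\eta\in\mathbb R$.

## 3. Analysis

The next two assumptions are the hypotheses of LC's Theorem 4.6. The constant $c_1$ may be negative.

**Assumption 3.1** *There are $c_1\in\mathbb R$, $c_2>0$ and $c_3$, with $c:=c_1+c_2>0$, such that for all $t$ we have $B_t\succeq c_1I$, $\|B_t\|\le c_3$, and $Q_t$ is $c_2$-strongly convex.*

**Assumption 3.2** *For some $\mu>0$, $f$ satisfies the Kurdyka-Łojasiewicz inequality*

$$
f(\alpha)-f_{\min}\le\frac{\|s\|^2}{2\mu}\qquad\text{for all }\alpha\in\operatorname{dom}h,\ s\in\partial f(\alpha). \tag{5}
$$

The rate is expressed through

$$
\kappa:=\frac{(M+c_3)^2}{\mu c},\qquad \lambda:=\frac{M}{c\beta\tau(1-\tau)},\qquad \Lambda:=\max\Big\{\frac1{\beta\tau},\,\lambda\Big\}.
$$

Within proofs we drop the index $t$. We begin with the usual Armijo estimate: the line search achieves a fixed fraction of the predicted decrease.

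**Lemma 3.3** *Under Assumption 3.1, backtracking terminates, and with either line search*

$$
\tfrac c2\|d^t\|^2\le D_t\le\Lambda\big(f(\alpha^t)-f(\alpha^{t+1})\big). \tag{6}
$$

**Proof** By (F1), $D=Q(0)-Q(d)+\frac12d^TBd\ge\frac{c_2+c_1}2\|d\|^2$. For $\eta\in[0,1]$, (F2) and convexity of $h$ then give

$$
f(\alpha)-f(\alpha+\eta d)\ \ge\ \eta D-\tfrac M2\eta^2\|d\|^2\ \ge\ \eta\big(1-\eta M/c\big)D. \tag{7}
$$

So a step $\eta'$ that fails (4) has $\eta'>1$ or $\eta'M/c>1-\tau$. In both cases $\eta'>1/(\beta\tau\Lambda)$, and backtracking therefore terminates. The accepted step is either $\gamma\ge 1$ or $\beta$ times a failed one, so it is at least $1/(\tau\Lambda)$. By (4), it lowers $f$ by at least $D/\Lambda$. Exact line search lowers $f$ at least as much. ∎

We can now prove the main theorem.

**Theorem 3.4** *Under Assumptions 3.1 and 3.2, with either line search and for all $t\ge0$,*

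$$
f(\alpha^{t+1})-f_{\min}\le\Big(1-\frac1{(1+\kappa)\Lambda}\Big)\big(f(\alpha^t)-f_{\min}\big). \tag{8}
$$

*Hence $\alpha^t$ is $\epsilon$-accurate for (2) once $t\ge(1+\kappa)\Lambda\log\big((f(\alpha^0)-f_{\min})/\epsilon\big)$.*

**Proof** Let $y:=\alpha+d$. By (F3), $-\nabla G(\alpha)-Bd\in\partial h(y)$. Thus $s:=\nabla G(y)-\nabla G(\alpha)-Bd$ lies in $\partial f(y)$, and $\|s\|\le(M+c_3)\|d\|$. Since $G$ lies above its tangent plane at $\alpha$,

$$
f(\alpha)-D=G(\alpha)+\nabla G(\alpha)^Td+h(y)\le f(y). \tag{9}
$$

Apply (9), then (5) at $y$, then the two halves of (6):

$$
f(\alpha)-f_{\min}\ \le\ D+\frac{(M+c_3)^2}{2\mu}\|d\|^2\ \le\ (1+\kappa)D\ \le\ (1+\kappa)\Lambda\big(f(\alpha)-f(\alpha^{t+1})\big). \tag{10}
$$

This is (8). The iteration count follows from $1-x\le e^{-x}$. ∎

To compare with LC, put

$$
K:=\frac{(\|X^TX\|/\sigma)^2+c_3^2}{\mu(c_1+c_2)},
$$

so that $\kappa\le2K$. Their $O$-notation suppresses the additive $1$ in $1+\kappa$, the line search constants in the first term, and a factor $1/\sigma$ in the second (see Section 5). With the same conventions, our count is their bound:

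$$
\max\left\{O\Big(K\log\frac1\epsilon\Big),\ O\Big(\frac{K\,\|X^TX\|}{(c_1+c_2)\beta\tau(1-\tau)}\log\frac1\epsilon\Big)\right\}. \tag{11}
$$

This completes the main result. The rest of the section transfers it to the primal problem, for two classes of losses.

**Assumption 3.5** *The loss $\xi$ has a $\rho$-Lipschitz gradient on $\mathbb R^N$, with $\rho>0$.*

**Assumption 3.6** *The loss $\xi$ is $L$-Lipschitz on $\mathbb R^N$.*

**Theorem 3.7** *Let $\alpha$ be $\epsilon$-accurate for (2). Under Assumption 3.5, $w(\alpha)$ is $(\rho M\epsilon)$-accurate for (1). Under Assumption 3.6, it is $\min\{2ML^2,\sqrt{8ML^2\epsilon}\}$-accurate.*

These bounds imply the bounds $(1+\rho M)\epsilon$ and $\min\{4ML^2,\sqrt{8ML^2\epsilon}\}$ derived in LC's Theorem 4.7.

**Proof** By (F1), $f^P$ has a minimizer $w^*$. Since $\xi$ is finite everywhere, Fenchel's duality theorem gives $f^P(w^*)=-f_{\min}$ (Rockafellar, 1970, Corollary 31.2.1). Define

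$$
\psi(v):=\xi(v)+\xi^*(-\alpha)+\alpha^Tv,
$$

which is nonnegative by the definition of $\xi^*$. For every $u$,

$$
f^P(u)+f(\alpha)=\big[g(u)+g^*(X\alpha)-u^TX\alpha\big]+\psi(X^Tu). \tag{12}
$$

The bracket is $\sigma$-strongly convex in $u$ and attains its minimum $0$ at $w:=w(\alpha)$.

Let $p:=f^P(w)-f^P(w^*)$ and $e:=f(\alpha)-f_{\min}\le\epsilon$ be the primal and dual errors. Set

$$
z:=X^Tw,\qquad z^*:=X^Tw^*,\qquad a:=\sqrt{\sigma/2}\,\|w-w^*\|,\qquad b:=\sqrt{\psi(z^*)},
$$

so that $\|z-z^*\|\le\sqrt{2M}\,a$. Evaluating (12) at $w$, and at $w^*$ with (F1), gives

$$
p+e=\psi(z),\qquad a^2+b^2\le e. \tag{13}
$$

Under Assumption 3.5, (F2) gives $0\le\psi\big(z^*-\nabla\psi(z^*)/\rho\big)\le b^2-\|\nabla\psi(z^*)\|^2/(2\rho)$, so $\|\nabla\psi(z^*)\|\le\sqrt{2\rho}\,b$. By (F2) again, the Cauchy-Schwarz inequality and (13),

$$
p+e=\psi(z)\le b^2+2\sqrt{\rho M}\,ab+\rho Ma^2=\big(b+\sqrt{\rho M}\,a\big)^2\le(1+\rho M)e .
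$$

Under Assumption 3.6, $0\le\psi(-r\alpha)\le\psi(0)+r\|\alpha\|(L-\|\alpha\|)$ for all $r>0$, so $\|\alpha\|\le L$. Hence $\psi$ is $2L$-Lipschitz, and (13) gives

$$
p\le b^2+2L\sqrt{2M}\,a-e\le\sqrt{8M}\,La-a^2 .
$$

The right-hand side is at most $2ML^2$ for every $a$. It is also at most $\sqrt{8ML^2\epsilon}$, because $a\le\sqrt\epsilon$. ∎

**Corollary 3.8** *Let Assumption 3.1 hold, together with either Assumption 3.5 or both Assumptions 3.2 and 3.6. Then $f^P(w(\alpha^t))$ converges R-linearly to the minimum of (1).*

**Proof** Under Assumption 3.5, (F4) shows that $h$, and hence $f$, is $(1/\rho)$-strongly convex. For $s\in\partial f(\alpha)$ and all $u$, we then have

$$
f(\alpha+u)\ge f(\alpha)+s^Tu+\tfrac1{2\rho}\|u\|^2\ge f(\alpha)-\tfrac\rho2\|s\|^2,
$$

which gives (5) with $\mu=1/\rho$. In both cases, therefore, Theorem 3.4 makes the dual error $O(q^t)$ for some $q<1$. By Theorem 3.7, the primal error is $O(q^t)$ in the first case and $O(q^{t/2})$ in the second. ∎

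## 4. Related Works

The closest argument is LC's own, and we keep two of its ingredients. Lemma 3.3 is a condensed form of their Lemma 4.1, which follows the Armijo analysis of Tseng and Yun (2009). The subgradient $s$ at the full step is also used by LC, and the bound on its norm is the standard relative-error estimate of Attouch et al. (2013).

The proofs differ in how this subgradient is used. LC convert (4) into a decrease of order $\eta_t\|d^t\|^2$ and write $\alpha^{t+1}$ as a convex combination of $\alpha^t$ and $\alpha^t+d^t$. They combine the two estimates so that a factor $\eta_t$ cancels, and then solve an inequality with $f(\alpha^{t+1})$ on both sides. The convex combination needs $\eta_t\le1$, although the algorithm permits longer steps. In our proof, (9) replaces this sequence, and no step size appears in (10). Bonettini et al. (2017) meet the same obstacle in a nonconvex setting. They resolve it by changing the algorithm so that $f(\alpha^{t+1})\le f(\alpha^t+d^t)$ always holds.

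Bounding the error by a predicted decrease is an established strategy. Tseng and Yun (2009) do so under a local error bound. The proximal Polyak-Łojasiewicz condition of Karimi et al. (2016), which they relate to (5), is a bound of this kind for $B_t$ a multiple of the identity. Lee and Wright (2019) and Peng et al. (2018) treat variable matrices and inexact sub-problem solutions, under optimal set strong convexity and quadratic growth respectively. Reaching quadratic growth from (5) takes a further theorem (Bolte et al., 2017), and Peng et al. require positive definite matrices. What we add is that the bound follows directly from (5) and (9), for indefinite $B_t$ as well, with no reference to the solution set. For the proximal gradient method with step sizes at most $1/M$, Cortild and Ketels (2026) obtain the exact worst-case rate under (5) by a longer envelope argument.

For the primal bounds, LC invoke one-step estimates from Shalev-Shwartz and Zhang (2012) and Bach (2015). Dünner et al. (2016) give an algorithm-independent form of those estimates. Our proof needs no auxiliary step. The splitting (12) of the duality gap is classical; see Aubin-Frankowski and de Castro (2026) for a recent use. That the dual error controls the distance from $w(\alpha)$ to $w^*$ is also known (for example, Raj and Bach, 2020).

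## 5. Discussion

We explain the three conventions behind (11), to show that Theorem 3.4 gives up nothing in LC's statement.

First, the factor $1/\sigma$ in $\lambda$ is also present in LC's step size bound (24), from which they read off their complexity.

Second, the additive $1$ is present in LC's recursion (37), and no proof can remove it. Take $n=N=1$, $X=0$, $g(w)=w^2/2$, $\xi(z)=z^2/(2\mu)$, $B_t=1$ and $\gamma=1$. Then $K=1/(\mu(\mu+2))$, while backtracking gives $\alpha^{t+1}=\alpha^t/(1+\mu)$. The iteration count is of order $\log(1/\epsilon)/\log(1+\mu)$, which is not $O(K\log(1/\epsilon))$ uniformly as $\mu\to\infty$.

Third, in the case $\gamma=1$ covered by LC's proof, the first term of (11) need not hide any line search constant, because $\Lambda$ can be replaced by $1+\lambda$. Let $\delta:=f(\alpha^t)-f(\alpha^{t+1})$.

- If the unit step is accepted, (7) and (4) give $D\le\delta+(M/c)D\le\big(1+M/(c\tau)\big)\delta\le(1+\lambda)\delta$.
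- Otherwise the step $\eta_t/\beta\le1$ failed, so $\eta_tM/c>\beta(1-\tau)$ by (7). Then (4) gives $D\le\lambda\delta$.

Exact line search inherits this bound by comparison. In these cases, for $K\ge1$, the iterate $\alpha^t$ is $\epsilon$-accurate once

$$
t\ge6\max\{K,K\lambda\}\log\frac{f(\alpha^0)-f_{\min}}\epsilon .
$$

Like LC's Theorem 4.6, our result assumes that (3) is solved exactly. Inexact solutions are treated in the revised version of their paper (Lee and Chang, 2020) and are not considered here.

## 6. Conclusions

Linear convergence of the block-diagonal approximation method rests on two comparisons: the error is at most a multiple of the predicted decrease, and the predicted decrease is at most a multiple of the actual one. The first follows from the Kurdyka-Łojasiewicz inequality and a tangent plane, and the second is the Armijo estimate. Evaluating the duality gap at two points then gives the primal rates.
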